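# The price of convexity: Worst-case measurement bounds for recovering sparse in levels signals from subsampled isometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adcock, Brugiapaglia and King-Roskamp proved that hard thresholding and CoSaMP in levels succeed under a restricted isometry condition independent of the number of levels $r$. Their condition for weighted $\ell^1$ minimization deteriorates with $r$, which suggested that convex decoding costs a factor $r$ in measurements. We determine this cost, up to logarithmic factors, for exact uniform recovery in the worst case over isometries with suitably bounded local coherences. Let $s_1,\ldots,s_r\ge1$ be the local sparsities and $s$ their sum, and suppose that every level has size at least $C_0s^7$. We construct an isometry in this class and randomly sign and permute its columns within levels. The two algorithms then succeed with $O(s\log^4(2N))$ rows, where $N$ is the dimension. In contrast, every convex regularizer fixed before the randomization needs, with high probability, order $(\sqrt{s_1}+\cdots+\sqrt{s_r})^2$ rows, however they are selected. This quantity equals $rs$ for equal local sparsities and can be as large as $s^2$. Up to logarithmic factors, it is attained over the whole class by $\ell^1$ minimization with weights $s_k^{-1/4}$.

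## 1. Introduction

A vector is *sparse in levels* if its indices are divided into $r$ blocks and the $k$th block contains at most $s_k$ nonzero entries. The model underlies multilevel sampling in compressive imaging [4, 5, 11], where the measurements are selected rows of an isometry. Two families of decoders are available for it. One minimizes a convex regularizer, usually a weighted $\ell^1$-norm. The other thresholds each level separately, and includes the algorithms IHTL and CoSaMPL analyzed in [3].

This paper shows that the two families can require polynomially different numbers of measurements from the same isometry.

### 1.1. Motivations

The guarantees of [3] for IHTL and CoSaMPL require a restricted isometry constant in levels below an absolute constant. The guarantee there for weighted $\ell^1$ minimization requires a constant of order $r^{-1/2}$. Sufficient sampling conditions scale like the inverse square of this constant. On these grounds, [3, Section 5.1] suggests that the convex decoder needs $r$ times as many measurements.

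That argument compares sufficient conditions, and so leaves two ways of closing the gap. First, $\ell^1$ minimization might succeed long before the isometry constant reaches $r^{-1/2}$. This happens for Gaussian matrices and for the discrete Fourier transform, where $s$ measurements suffice up to logarithmic factors [7]. Second, another convex regularizer might do better. We rule out both as general remedies.

### 1.2. Contributions

We consider $N\times N$ isometries $U$ for which a standard sum of local coherences, denoted by $\nu(U)$, is bounded by a fixed constant. Suppose that all $s_k\ge1$ and that all levels have size at least $C_0s^7$. Up to a factor $O(\log^4(2N))$, the worst-case number of rows needed for exact uniform recovery is as follows.

| Decoder | Number of rows |
|---|---|
| IHTL or CoSaMPL | $s=s_1+\cdots+s_r$ |
| Best convex regularizer chosen independently of $U$ | $(\sqrt{s_1}+\cdots+\sqrt{s_r})^2$ |
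| $\ell^1$ with weights $s_k^{-1/4}$ | $(\sqrt{s_1}+\cdots+\sqrt{s_r})^2$ |
| $\ell^1$, unweighted or with the weights $\sqrt{s/s_k}$ of [3] | $rs$ |

The main contribution is the lower bound in the second line, Theorem 4.1. It assumes nothing about the form of the regularizer beyond convexity, and it holds for every selection of rows. The lower bound in the last line is Theorem 4.2. The upper bounds, collected in Theorem 4.3, use known techniques and serve to show that the lower bounds are sharp.

### 1.3. Previous work

Bastounis and Hansen [5] introduced the restricted isometry property in levels. They showed that its threshold for $\ell^1$ minimization must decay like $r^{-1/2}$. Traonmilin and Gribonval [17] obtained the sufficient threshold $1/\sqrt{2+r}$ with weights $s_k^{-1/2}$. Traonmilin, Gribonval and Vaiter [18] asked which convex regularizer is best for a given model. For sparsity in levels, they optimized an isometry-based criterion over weighted $\ell^1$-norms with two levels. These results concern isometry constants and do not give lower bounds on the number of measurements.

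Sufficient sampling conditions in terms of local coherences are due to Li and Adcock [11] and, in the weighted case, to Adcock, Antun and Hansen [1]. Both contain factors of $r$. For a fixed signal with random signs, $\ell^1$ minimization needs no such factor [2]. The signals in our lower bound have signs adapted to the matrix.

Gaps between convex and nonconvex recovery are known in other settings. Oymak et al. [13] prove one for combinations of the norms associated with simultaneous structures, such as sparsity and low rank. Lecué and Mendelson [10] separate $\ell^1$ from $\ell^0$ minimization using spiky measurement vectors. Here the lower bound covers all convex regularizers, and the competing decoder is an efficient algorithm. We know of no earlier result of this kind for sparsity in levels.

### 1.4. Outline

Section 2 fixes the setting and Section 3 defines the isometries. Section 4 states and discusses the results, which are proved in Section 5. Section 6 lists open problems.

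### 1.5. Notation

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $C_0$ is a sufficiently large absolute constant. We write $e_i$ for a coordinate vector and $P_S$ for the coordinate projection onto $S$. The directional derivative of a convex function $R$ at $x$ is $R'(x;\cdot)$. It is a sublinear function.

## 2. Preliminaries

Let $0=M_0<M_1<\cdots<M_r=N$. The $k$th *level* is $I_k=\{M_{k-1}+1,\ldots,M_k\}$, and its size is $n_k$. Throughout, $s_1,\ldots,s_r$ are positive integers and

$$
s=\sum_{k=1}^r s_k,\qquad \Gamma=\sum_{k=1}^r\sqrt{s_k}.
$$

Note that $s\le\Gamma^2\le rs\le s^2$.

**Definition 2.1.** The set $\Sigma_{\mathbf s,\mathbf M}$ consists of the vectors in $\mathbb C^N$ with at most $s_k$ nonzero entries in $I_k$ for every $k$. The *restricted isometry constant in levels* of a matrix $A$ is

$$
\delta_{\mathbf s,\mathbf M}=\sup\left\{\left|\|Ax\|_2^2-\|x\|_2^2\right|:x\in\Sigma_{\mathbf s,\mathbf M},\ \|x\|_2\le1\right\}.
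$$

With input sparsities $2\mathbf s$, IHTL is the iteration

$$
x^{(n+1)}=H\big(x^{(n)}+A^*(y-Ax^{(n)})\big),
$$

where $H$ keeps the $2s_k$ entries of largest modulus in level $k$. CoSaMPL is the analogous modification of CoSaMP. We use the following special case of their guarantees.

**Theorem 2.2** ([3, Theorems 5.1 and 5.2]). *Suppose that $\delta_{8\mathbf s,\mathbf M}\le1/5$. Let $x\in\Sigma_{\mathbf s,\mathbf M}$ and $y=Ax+e$. Then IHTL and CoSaMPL, started at zero with input sparsities $2\mathbf s$, satisfy*

$$
\|x-x^{(n)}\|_2\le2^{-n}\|x\|_2+C\|e\|_2
\tag{2.1}
$$

*for an absolute constant $C$.*

We use the same levels for the rows and the columns of a unitary matrix $U$.

**Definition 2.3.** The *local coherences* [11] of $U$ are $\mu_{k,l}=\max\{|U_{ij}|^2:i\in I_k,\ j\in I_l\}$. We set

$$
\nu(U)=\max_l\sum_{k=1}^r n_k\mu_{k,l}.
$$

Columns have unit norm, so $\nu(U)\ge1$. The Fourier–Haar matrix with dyadic levels has $\nu(U)\lesssim1$, since $n_k\mu_{k,l}\lesssim2^{-|k-l|}$ [11, Section 3.1].

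A *multilevel scheme* draws $m_k$ rows of $U$ uniformly and independently from each $I_k$ and multiplies them by $\sqrt{n_k/m_k}$. The resulting matrix $A$ has $m=\sum_km_k$ rows and satisfies $\mathbb EA^*A=I$. We also count full sampling, $A=U$, as a scheme.

**Definition 2.4.** A convex function $R:\mathbb C^N\to\mathbb R$ *recovers $\Sigma_{\mathbf s,\mathbf M}$ from $A$* if every $x\in\Sigma_{\mathbf s,\mathbf M}$ is the unique solution of

$$
\min_z R(z)\quad\text{subject to}\quad Az=Ax.
\tag{2.2}
$$

We let $m_R(U)$ be the least cardinality of a set $\Omega$ such that $R$ recovers $\Sigma_{\mathbf s,\mathbf M}$ from $P_\Omega U$.

Rescaling or repeating rows does not affect (2.2). Also, if $x$ uniquely minimizes $R(z)+f(Az-Ax)$ for some data fidelity term $f$, then it uniquely solves (2.2). Lower bounds on $m_R(U)$ therefore apply to penalized decoders as well.

Finally, let $\mathcal G$ be the group of signed permutation matrices that preserve each level. Its elements preserve $\Sigma_{\mathbf s,\mathbf M}$. Multiplying a matrix on the right by one of them changes neither its local coherences nor its isometry constants in levels.

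## 3. Definition of the isometries

Assume that $n_k\ge C_0s^7$ for all $k$. For $0\le\alpha\le1/2$, set

$$
t_l=s_l^{2\alpha}\sum_{k=1}^r s_k^{1-2\alpha},
\qquad
T_\alpha=\sum_{l=1}^r t_l,
\qquad
R_\alpha(z)=\sum_{l=1}^r t_l^{-1/2}\|P_{I_l}z\|_1.
$$

Thus $R_\alpha$ is the $\ell^1$-norm with weights proportional to $s_l^{-\alpha}$. We have

$$
\sum_{l=1}^r\frac{s_l}{t_l}=1,\qquad t_l\ge\max\{r,s_l\},\qquad T_\alpha\le s^2.
\tag{3.1}
$$

Moreover, $T_0=T_{1/2}=rs$ and $T_{1/4}=\Gamma^2$.

Let $F$ be block diagonal, with $k$th block the real orthogonal Hartley matrix

$$
\left(\sqrt{2/n_k}\,\cos(2\pi ab/n_k-\pi/4)\right)_{a,b=0}^{n_k-1}.
$$

The Rudin–Shapiro signs $\varepsilon_1,\varepsilon_2,\ldots$ satisfy $|\sum_{b=1}^n\varepsilon_be^{\mathrm ib\theta}|\le5\sqrt n$ for all $n$ and $\theta$ [15]. For an interval $E\subseteq I_k$, let $\rho_E$ have entries $\varepsilon_1,\ldots,\varepsilon_{|E|}$ on $E$ and vanish elsewhere. Then

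$$
\|F\rho_E\|_\infty\le5\sqrt{2|E|/n_k}.
\tag{3.2}
$$

For every pair $(j,c)$ with $1\le j\le r$ and $1\le c\le16s$, choose

- an interval $E_{j,c,l}\subseteq I_l$ of length $s_l$ in each level $l$, and
- one further interval $E'_{j,c}\subseteq I_j$ of length $\lceil t_j\rceil$.

Take all these intervals to be disjoint. Their indices are called *reserved*, and the others *free*. Level $l$ has $16s(rs_l+\lceil t_l\rceil)\le32s^3$ reserved indices, so there is enough room. Define

$$
g_{j,c}=\sum_{l=1}^r t_l^{-1/2}\rho_{E_{j,c,l}},
\qquad
h_{j,c}=\lceil t_j\rceil^{-1/2}\rho_{E'_{j,c}}.
$$

By (3.1), these are unit vectors, and their supports are disjoint. Hence

$$
W=I-\sum_{j,c}(g_{j,c}-h_{j,c})(g_{j,c}-h_{j,c})^*
$$

is orthogonal and exchanges each $g_{j,c}$ with $h_{j,c}$. Our isometry is $U_\alpha=FW$. It satisfies

$$
U_\alpha g_{j,c}=Fh_{j,c},
\qquad
U_\alpha u=Fu\quad\text{if $u$ is supported on free indices.}
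\tag{3.3}
$$

To see the idea, take $s_1=\cdots=s_r=1$. The vector $g_{j,c}$ is sparse in levels and has $\ell^1$-norm $\sqrt r$, but only the rows in $I_j$ see it. If $m_j$ of those rows are sampled, its measurements can be reproduced by a vector in level $j$ of $\ell^1$-norm $O(\sqrt{m_j})$. Thresholding in levels rejects this competitor, which has too many entries in one level. The $\ell^1$-norm prefers it until $m_j\gtrsim r$.

## 4. Main results

We begin with the lower bound for arbitrary convex regularizers.

**Theorem 4.1.** *Suppose that $s_k\ge1$ and $n_k\ge C_0s^7$ for all $k$. The orthogonal matrix $U=U_{1/4}$ satisfies $\nu(U)\le442$. Fix any convex function $R:\mathbb C^N\to\mathbb R$, and then draw $\Pi$ uniformly from $\mathcal G$. With probability at least $1-e^{-s}$,*

$$
m_R(U\Pi^*)\ge\frac1{6400}\left(\sum_{k=1}^r\sqrt{s_k}\right)^2.
$$

*If $R$ is invariant under $\mathcal G$, the same bound holds deterministically for $m_R(U)$.*

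For the norms $R_\alpha$, we obtain a bound that depends on the weights, together with a large reconstruction error.

**Theorem 4.2.** *Suppose that $s_k\ge1$ and $n_k\ge C_0s^7$ for all $k$, and let $0\le\alpha\le1/2$. Then $\nu(U_\alpha)\le442$. For every $\Omega$ with $|\Omega|<T_\alpha/800$, there is a nonzero $x\in\Sigma_{\mathbf s,\mathbf M}$ such that every solution $\hat x$ of (2.2), with $R=R_\alpha$ and $A=P_\Omega U_\alpha$, satisfies*

$$
R_\alpha(x-\hat x)>\tfrac12R_\alpha(x).
$$

The upper bounds need no assumption on the sizes of the levels.

**Theorem 4.3.** *Let $U$ be unitary, $s_k\ge1$ for all $k$, and $0\le\alpha\le1/2$.*

*(i) There is a multilevel scheme with $m\lesssim\nu(U)\,s\log^4(2N)$ such that, with probability at least $1-1/N$, IHTL and CoSaMPL satisfy (2.1) for all $x\in\Sigma_{\mathbf s,\mathbf M}$ and all $e$.*

*(ii) There is a multilevel scheme with $m\lesssim\nu(U)\,T_\alpha\log^4(2N)$ such that, with probability at least $1-1/N$, the norm $R_\alpha$ recovers $\Sigma_{\mathbf s,\mathbf M}$.*

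*Both schemes depend on $U$ only through its local coherences.*

Together, these theorems give the following.

**Corollary 4.4.** *Suppose that $s_k\ge1$ and $n_k\ge C_0s^7$ for all $k$. Let $\mathcal U$ be the set of unitary matrices with $\nu(U)\le442$. Then*

$$
\Gamma^2\lesssim\inf_{R\text{ convex}}\ \sup_{U\in\mathcal U}m_R(U)\lesssim\Gamma^2\log^4(2N),
$$

*and, for $0\le\alpha\le1/2$,*

$$
T_\alpha\lesssim\sup_{U\in\mathcal U}m_{R_\alpha}(U)\lesssim T_\alpha\log^4(2N).
$$

### 4.1. Discussion

Suppose first that the local sparsities are equal. Then $\Gamma^2=rs$, so the factor $r$ suggested in [3] is necessary for every convex regularizer. In the extreme case $s_k=1$ and $n_k=\lceil C_0r^7\rceil$, thresholding needs $O(r\log^4(2r))$ rows, whereas convex decoding needs order $r^2$.

This gap does not come from large coherences between different levels. For equal local sparsities, Lemma 5.1 gives $n_k\mu_{k,l}\le200/s$ whenever $k\ne l$.

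Next, consider unequal local sparsities. The weights $\sqrt{s/s_k}$ optimize the isometry condition in [3], but they need not minimize the number of measurements. For $\mathbf s=(r^2,1,\ldots,1)$ we have $T_{1/2}=rs$, whereas $T_{1/4}\le4s$. Up to logarithms, the weights $s_k^{-1/4}$ then save the whole factor $r$.

Finally, consider what the regularizer may know. In Theorem 4.1, $R$ may depend on $\mathbf s$, $\mathbf M$ and $U$, but not on $\Pi$. The rows may be selected after seeing both $R$ and $\Pi$. An invariant regularizer may even be tuned to $U$ and $\Omega$. This covers, for example, all $\ell^1$-norms with weights constant on levels, mixed norms over the levels, and sorted $\ell^1$-norms.

**Remark 4.5.** Some restriction on the dependence of $R$ on the matrix is unavoidable, as an idea from inverse parametric optimization [8] shows. Work over $\mathbb R$, and suppose that $A$ is injective on $\Sigma_{\mathbf s,\mathbf M}$. Its inverse is linear on each of finitely many subspaces. By triangulation, it extends to a continuous piecewise linear map $D$. Write each coordinate as a difference $D_i=f_i-\tilde f_i$ of convex functions. Then

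$$
R(z)=\sum_i\left(2\max\{z_i+\tilde f_i(Az),\,f_i(Az)\}-z_i\right)
$$

is convex. It equals $\|z-D(Az)\|_1$ plus a function of $Az$, so it recovers the model. This regularizer simply has a nonconvex decoder built into it.

## 5. Proofs

### 5.1. Outline

The main difficulty is that an arbitrary convex function has no weights that we could compare across levels. We obtain substitutes by differentiating it with respect to the amplitudes of the levels of a sparse sign pattern.

A ranking argument shows that most patterns have many replacements in each level that do not increase $R$ (Lemma 5.2). After a random signed permutation, the measurements of these replacements have a convex hull containing a ball (Lemma 5.3). By (3.3), this produces a descent direction in the kernel unless the corresponding level is heavily sampled (Lemma 5.4). Averaging over the levels proves Theorem 4.1.

In Sections 5.2–5.4 we assume that $n_k\ge C_0s^7$ for all $k$. All matrices there are real, so we restrict $R$ to $\mathbb R^N$.

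### 5.2. Preliminary lemmas

**Lemma 5.1.** *The matrix $U_\alpha$ satisfies $n_k\mu_{k,k}\le242$, and $n_k\mu_{k,l}\le200/t_l$ for $k\ne l$. Consequently $\nu(U_\alpha)\le442$.*

*Proof.* Let $i\in I_l$. If $i$ is free, then $U_\alpha e_i=Fe_i$. Otherwise $i$ lies in the support of exactly one vector $d=g_{j,c}-h_{j,c}$, and

$$
U_\alpha e_i=Fe_i-d_iFd,\qquad |d_i|\le t_l^{-1/2}.
$$

By (3.2) and $s_k\le t_k$, the entries of $Fd$ in level $k$ have modulus at most $10\sqrt{2/n_k}$. Therefore

$$
n_k\mu_{k,l}\le2\left(\mathbf 1_{k=l}+10t_l^{-1/2}\right)^2.
$$

All the claims follow from $t_l\ge r\ge1$. ∎

Let $\mathcal X_l$ be the set of vectors in $\{0,\pm1\}^N$ with exactly $s_l$ nonzero entries, all in $I_l$. A *pattern* is an element $\phi=(\phi_1,\ldots,\phi_r)$ of $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_r$.

Fix a convex function $R$. For each pattern, the function $a\mapsto R(\sum_la_l\phi_l)$ is convex on $\mathbb R^r$, and so is differentiable almost everywhere. There are finitely many patterns. We may therefore fix one point $a\in(0,\infty)^r$ at which all these functions are differentiable.

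Write $x_\phi=\sum_la_l\phi_l$, and let $q_l(\phi)$ be the $l$th partial derivative at $a$. Set

$$
p_l=\frac{s_l}{t_l},\qquad
\beta_l(\phi)=\frac{\sqrt{t_l}}{s_l}|q_l(\phi)|,\qquad
\bar\beta(\phi)=\sum_lp_l\beta_l(\phi)=\sum_l\frac{|q_l(\phi)|}{\sqrt{t_l}}.
$$

By (3.1), $p$ is a probability vector. The replacements in level $l$ that do not increase $R$ form the set

$$
\mathcal L_l(\phi)=\left\{\psi\in\mathcal X_l:R\big(x_\phi+a_l(\psi-\phi_l)\big)\le R(x_\phi)\right\}.
$$

Convexity gives

$$
R\big(x_\phi+a_l(\psi-\phi_l)\big)\le R(x_\phi)
\qquad\text{for all }\psi\in\operatorname{conv}\mathcal L_l(\phi).
\tag{5.1}
$$

Call $\phi$ *regular* if $|\mathcal L_l(\phi)|\ge|\mathcal X_l|/(8r)$ for every $l$. Call it *$j$-good* if it is regular and $\beta_j(\phi)\le4\bar\beta(\phi)$. None of these definitions involves $\Pi$ or $\Omega$.

**Lemma 5.2.** *There is a set $J\subseteq\{1,\ldots,r\}$ with $\sum_{j\in J}p_j\ge1/2$ such that, for each $j\in J$, at least a quarter of all patterns are $j$-good.*

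*Proof.* Fix all components of $\phi$ except $\phi_l$, and order $\mathcal X_l$ by nondecreasing value of $R(x_\phi)$. The element in position $i$ has $|\mathcal L_l(\phi)|\ge i$. Thus at most a fraction $1/(8r)$ of all patterns violate the regularity condition in level $l$. It follows that at least $7/8$ of all patterns are regular.

For every $\phi$, Markov's inequality shows that the indices $j$ with $\beta_j(\phi)\le4\bar\beta(\phi)$ have $p$-mass at least $3/4$. Hence, if $\pi_j$ is the fraction of patterns that are $j$-good,

$$
\sum_jp_j\pi_j\ge\frac78\cdot\frac34=\frac{21}{32}.
$$

Let $J=\{j:\pi_j\ge1/4\}$. The left-hand side is at most $\frac14+\frac34\sum_{j\in J}p_j$, so $\sum_{j\in J}p_j\ge13/24$. ∎

We will reveal $\Pi$ a few coordinates at a time. A uniform element of $\mathcal X_l$ has support meeting a given set of at most $B$ indices with probability at most $s_lB/n_l$. Consequently, if $\psi$ is uniform among the elements avoiding that set, then for every $\mathcal L\subseteq\mathcal X_l$,

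$$
\mathbb P(\psi\in\mathcal L)\ge\frac{|\mathcal L|}{|\mathcal X_l|}-\frac{s_lB}{n_l}.
\tag{5.2}
$$

The same holds for patterns avoiding at most $B$ indices in each level, with error term $\sum_ls_lB/n_l$.

Given $\Pi\in\mathcal G$ and $\mathcal L\subseteq\mathcal X_l$, define

$$
K_\Pi(\mathcal L)=\operatorname{conv}\{\psi\in\mathcal X_l:\psi\text{ is supported on free indices and }\Pi\psi\in\mathcal L\}.
$$

We call $\mathcal L$ *rich* if, for every $S\subseteq I_l$ with $1\le|S|\le s^2$, the set $P_SFK_\Pi(\mathcal L)$ contains the centered Euclidean ball of radius $s_l/(2\sqrt{n_l})$ in $\mathbb R^S$.

**Lemma 5.3.** *Let $\Pi$ be uniform in $\mathcal G$, and condition on $\Pi e_i$ for all reserved $i$. Any fixed $\mathcal L\subseteq\mathcal X_l$ with $|\mathcal L|\ge|\mathcal X_l|/(8r)$ is rich with conditional probability at least $1-n_l^{-s^2}$. The set $\mathcal X_l$ is rich for every $\Pi$.*

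*Proof.* Write $n=n_l$ and $Q=\lceil48s^3\log n\rceil$. Since $n\ge C_0s^7$ and $\log n\lesssim n^{1/7}$, a large enough $C_0$ ensures that

$$
32s^3+Qs\le\frac{n}{16s^2}.
\tag{5.3}
$$

Fix $S\subseteq I_l$ with $1\le|S|\le s^2$, and fix a unit vector $z\in\mathbb R^S$. The vector $y=F^*z$ is supported in $I_l$, has unit norm, and satisfies

$$
\|y\|_\infty\le s\sqrt{2/n}.
\tag{5.4}
$$

Entries of modulus less than $3/(4\sqrt n)$ contribute at most $9/16$ to $\|y\|_2^2$. Hence at least $7n/(32s^2)$ entries have modulus at least $3/(4\sqrt n)$. By (5.3), at least $Qs$ of these are at free indices. Matching signs with $y$, we find $\psi_1,\ldots,\psi_Q\in\mathcal X_l$ with disjoint free supports and

$$
\langle z,F\psi_i\rangle\ge\frac{3s_l}{4\sqrt n},\qquad i=1,\ldots,Q.
$$

Reveal $\Pi\psi_1,\ldots,\Pi\psi_Q$ in order. Given the past, each is uniform among the elements of $\mathcal X_l$ that avoid a set of at most $32s^3+Qs$ indices. By (5.2), (5.3) and $r\le s$, it lies in $\mathcal L$ with conditional probability at least

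$$
\frac1{8r}-\frac1{16s}\ge\frac1{16s}.
$$

The probability that none lies in $\mathcal L$ is therefore at most $e^{-Q/(16s)}\le n^{-3s^2}$.

There are at most $n^{s^2}$ choices of $S$. For each, take a $1/(6s)$-net of the unit sphere of $\mathbb R^S$ with at most $(1+12s)^{s^2}\le n^{s^2}$ points. By a union bound, with probability at least $1-n^{-s^2}$ every net point $z$ admits a vector $\psi\in K_\Pi(\mathcal L)$ with $\langle z,F\psi\rangle\ge3s_l/(4\sqrt n)$.

By (5.4) and $\|\psi\|_1\le s_l$, moving $z$ by at most $1/(6s)$ within $\mathbb R^S$ changes this inner product by at most $\sqrt2s_l/(6\sqrt n)<s_l/(4\sqrt n)$. Thus the support function of the compact convex set $P_SFK_\Pi(\mathcal L)$ is at least $s_l/(2\sqrt n)$ in every unit direction of $\mathbb R^S$. This is the required inclusion.

Finally, $K_\Pi(\mathcal X_l)$ does not depend on $\Pi$. Since $\mathcal X_l$ is rich with positive probability, it is always rich. ∎

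### 5.3. Proving Theorem 4.1 on convex regularizers

For each pair $(j,c)$, define the pattern

$$
\phi^{j,c}=\big(\Pi\rho_{E_{j,c,1}},\ldots,\Pi\rho_{E_{j,c,r}}\big).
$$

**Lemma 5.4.** *Suppose that $\phi=\phi^{j,c}$ is $j$-good and that $\mathcal L_l(\phi)$ is rich for every $l$. If $|\Omega|<s^2$ and $R$ recovers $\Sigma_{\mathbf s,\mathbf M}$ from $A=P_\Omega U_\alpha\Pi^*$, then*

$$
|\Omega\cap I_j|\ge t_j/3200.
$$

*Proof.* We write $x=x_\phi$ and omit $\phi$ from the other notation.

We first show that $q_l>0$ for every $l$. Choose $i\in I_l\setminus\Omega$ and let $S=(\Omega\cap I_l)\cup\{i\}$, so that $|S|\le s^2$. By richness, there is $u\in K_\Pi(\mathcal L_l)$ such that $P_SFu$ is a positive multiple of $e_i$. The vector $\psi=\Pi u$ is nonzero and lies in $\operatorname{conv}\mathcal L_l$. Since $Fu$ is supported in $I_l$, (3.3) gives $A\psi=P_\Omega Fu=0$.

The vector $x-a_l\phi_l$ belongs to $\Sigma_{\mathbf s,\mathbf M}$, so it is recovered uniquely. Using convexity, uniqueness and (5.1), in this order, we obtain

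$$
R(x)-a_lq_l\le R(x-a_l\phi_l)<R(x-a_l\phi_l+a_l\psi)\le R(x).
$$

Hence $q_l>0$. In particular, $\bar\beta>0$.

We now construct a kernel vector that moves mass from all levels into level $j$. Set

$$
m_j=|\Omega\cap I_j|,\qquad
\lambda=\frac{10\sqrt{2m_j}}{s_j},\qquad
g=\Pi g_{j,c}=\sum_l\frac{\phi_l}{\sqrt{t_l}}.
$$

By (3.3), $Ag=P_\Omega Fh_{j,c}$ is supported in $\Omega\cap I_j$. By (3.2),

$$
\|Ag\|_2\le5\sqrt{2m_j/n_j}=\lambda\,\frac{s_j}{2\sqrt{n_j}}.
\tag{5.5}
$$

Richness with $S=\Omega\cap I_j$ therefore gives $\psi\in\operatorname{conv}\mathcal L_j$ with $\lambda A\psi=Ag$. If $m_j=0$, both sides vanish and we take $\psi=\phi_j$. In either case, $\lambda\psi-g\in\ker A$.

Since $x$ solves (2.2), we have $R'(x;\lambda\psi-g)\ge0$. By (5.1) and convexity, $R'(x;\psi-\phi_j)\le0$. Moreover, $\lambda\phi_j-g$ lies in the span of $\phi_1,\ldots,\phi_r$, and the restriction of $R$ to this span is differentiable at $x$. Sublinearity now gives

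$$
\begin{aligned}
0&\le\lambda R'(x;\psi-\phi_j)+R'(x;\lambda\phi_j-g)\\
&\le\lambda q_j-\sum_l\frac{q_l}{\sqrt{t_l}}\\
&=10\sqrt{2m_j/t_j}\;\beta_j-\bar\beta\\
&\le\left(40\sqrt{2m_j/t_j}-1\right)\bar\beta.
\end{aligned}
$$

As $\bar\beta>0$, we conclude that $m_j\ge t_j/3200$. ∎

*Proof of Theorem 4.1.* Take $\alpha=1/4$. The coherence bound is Lemma 5.1. Let $J$ be the set in Lemma 5.2.

Fix $j\in J$ and reveal $\phi^{j,1},\ldots,\phi^{j,16s}$ in order. Given the past, each is uniform among the patterns avoiding a set with at most $32s^3$ indices in each level. By the version of (5.2) for patterns, it is $j$-good with conditional probability at least

$$
\frac14-\frac{32s^4}{C_0s^7}\ge\frac18.
$$

Hence, except with probability at most $re^{-2s}\le e^{-s}/2$, every $j\in J$ has a $j$-good pattern $\phi^{j,c}$.

Next, condition on $\Pi e_i$ for all reserved $i$. This determines all the patterns $\phi^{j,c}$ and all the sets $\mathcal L_l(\phi^{j,c})$. There are at most $16sr^2\le16s^3$ such sets. By Lemma 5.3, those belonging to regular patterns are all rich, except with probability at most

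$$
16s^3(C_0s^7)^{-s^2}\le e^{-s}/2.
$$

Both events hold with probability at least $1-e^{-s}$, and neither depends on $\Omega$. Assume that they hold, and let $\Omega$ be any set such that $R$ recovers $\Sigma_{\mathbf s,\mathbf M}$ from $P_\Omega U\Pi^*$.

If $|\Omega|\ge s^2$, then $|\Omega|\ge\Gamma^2$. Otherwise Lemma 5.4 applies to every $j\in J$. For $\alpha=1/4$ we have $t_j=\Gamma\sqrt{s_j}=\Gamma^2p_j$, and so

$$
|\Omega|\ge\sum_{j\in J}\frac{t_j}{3200}
=\frac{\Gamma^2}{3200}\sum_{j\in J}p_j
\ge\frac{\Gamma^2}{6400}.
$$

Finally, a change of variables gives $m_R(U\Pi^*)=m_{R\circ\Pi}(U)$. If $R$ is invariant, this equals $m_R(U)$ for every $\Pi$, which proves the last assertion. ∎

### 5.4. Proving Theorem 4.2 on weighted $\ell^1$ minimization

*Proof.* The coherence bound is Lemma 5.1. If $|\Omega|<T_\alpha/800$, some level $j$ has $m_j=|\Omega\cap I_j|<t_j/800$. Take $x=g_{j,1}\in\Sigma_{\mathbf s,\mathbf M}$. By (3.1), $R_\alpha(x)=1$.

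Let $\lambda=10\sqrt{2m_j}/s_j$. Estimate (5.5) uses only (3.2) and (3.3), so it holds here with $\Pi=I$. Since $\mathcal X_j$ is rich, there is $u\in\operatorname{conv}\mathcal X_j$ with $A(\lambda u)=Ax$. If $m_j=0$, any such $u$ will do. Every minimizer therefore satisfies

$$
R_\alpha(\hat x)\le R_\alpha(\lambda u)\le\frac{\lambda s_j}{\sqrt{t_j}}=10\sqrt{2m_j/t_j}<\frac12.
$$

The triangle inequality completes the proof. ∎

### 5.5. Proving Theorem 4.3 on upper bounds

The sampling theorem [11, Theorem 3.1] contains a factor $r$, which would hide the separation. We need a version without it. Estimates of this kind come from the general theory of Junge and Lee [9], and we do not claim the next lemma as a contribution. For completeness, we prove it by the method of Rudelson and Vershynin [14]. The covering step uses $\ell^2$ sampling and a median of means, as in sublinear algorithms for inner products [6, 16].

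**Lemma 5.5.** *There is an absolute constant $C_1$ with the following property. Let $\boldsymbol\tau\in\mathbb N^r$. If a multilevel scheme has $m\le N$ and*

$$
m_k\ge C_1n_k\Big(\sum_l\mu_{k,l}\tau_l\Big)\log^4(2N),\qquad k=1,\ldots,r,
\tag{5.6}
$$

*then $\delta_{\boldsymbol\tau,\mathbf M}\le1/5$ with probability at least $1-1/N$.*

*Proof.* Let $b_1^*,\ldots,b_m^*$ be the rows of $A$. Put $\delta=\delta_{\boldsymbol\tau,\mathbf M}$ and $\Lambda=1/(C_1\log^4(2N))$. By (5.6), $\|P_\Delta b_i\|_2^2\le\Lambda$ for every $(\boldsymbol\tau,\mathbf M)$-sparse support $\Delta$. Define

$$
\mathcal B=\{x\in\Sigma_{\boldsymbol\tau,\mathbf M}:\|x\|_2\le1\},
\qquad
\|x\|_X=\Lambda^{-1/2}\max_i|\langle x,b_i\rangle|.
$$

Then $\|x\|_X\le\|x\|_2$ on $\Sigma_{\boldsymbol\tau,\mathbf M}$. For fixed rows, let $\mathcal N(\eta)$ be the covering number of $\mathcal B$ in this seminorm. We claim that, for $0<\eta\le1$,

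$$
\log\mathcal N(\eta)\lesssim\eta^{-2}\log(2N)\log(2N/\eta).
\tag{5.7}
$$

Given $x\in\mathcal B$, round its real and imaginary parts toward zero to multiples of $\eta/(8\sqrt N)$. The resulting vector $x'$ lies in $\mathcal B$, and $\|x-x'\|_X\le\eta/4$.

Let $Z$ equal $x'_je_j/|x'_j|^2$ with probability $|x'_j|^2$ for each $j\in\operatorname{supp}(x')$, and zero with the remaining probability. Then

$$
\mathbb EZ=x',\qquad
\mathbb E|\langle Z,b_i\rangle|^2=\|P_{\operatorname{supp}(x')}b_i\|_2^2\le\Lambda.
$$

The values of $Z$ lie in a set of size at most $1+289N^2/\eta^2$ that does not depend on $x$.

Draw $\lceil8\log(2N)\rceil$ groups, each containing $\lceil64/\eta^2\rceil$ independent copies of $Z$. Call a group *accurate for $i$* if its mean $\bar Z$ satisfies $|\langle\bar Z-x',b_i\rangle|\le\eta\sqrt\Lambda/4$. By Chebyshev's inequality, this has probability at least $3/4$. By Hoeffding's inequality, more than half of the groups are accurate for $i$, except with probability at most $1/(2N)$. Since $m\le N$, some outcome has this property for all $i$. Use it as a label for $x$.

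If two points have the same label, then for each $i$ some group is accurate for both. Their $X$-distance is therefore at most $\eta$. Counting the labels proves (5.7).

The set $\mathcal B$ is a union of at most $2^N$ Euclidean balls in coordinate subspaces, so the volumetric bound also gives $\log\mathcal N(\eta)\lesssim N\log(3/\eta)$. Using this for $\eta<1/N$ and (5.7) otherwise, we obtain

$$
\int_0^1\sqrt{\log\mathcal N(\eta)}\,d\eta\lesssim\log^2(2N).
$$

For $x,z\in\mathcal B$, we have

$$
\Big(\sum_i\big(|\langle x,b_i\rangle|^2-|\langle z,b_i\rangle|^2\big)^2\Big)^{1/2}
\le2\sqrt{\Lambda(1+\delta)}\,\|x-z\|_X.
$$

Symmetrization, Dudley's inequality [7, Chapter 8] and Jensen's inequality now yield

$$
\mathbb E\delta\lesssim\sqrt\Lambda\,\log^2(2N)\sqrt{1+\mathbb E\delta}.
$$

Thus $\mathbb E\delta\le1/20$ when $C_1$ is large.

For every $x\in\mathcal B$, the independent variables $|\langle x,b_i\rangle|^2$ are bounded by $\Lambda$, and their variances sum to at most $\Lambda$. Under these two conditions, Talagrand's inequality [12] states that

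$$
\delta\le2\mathbb E\delta+C\big(\sqrt{\Lambda u}+\Lambda u\big)
$$

with probability at least $1-e^{-u}$, where $C$ is absolute. Taking $u=\log(2N)$ and increasing $C_1$ finishes the proof. ∎

*Proof of Theorem 4.3.* The smallest integers satisfying (5.6) have total

$$
m\le r+C_1\nu(U)\Big(\sum_l\tau_l\Big)\log^4(2N)
\lesssim\nu(U)\Big(\sum_l\tau_l\Big)\log^4(2N).
$$

If this total exceeds $N$, we use full sampling instead. Part (i) follows from Theorem 2.2 by taking $\boldsymbol\tau=8\mathbf s$.

For part (ii), take $\tau_l=3\lceil t_l\rceil$, so that $\sum_l\tau_l\le6T_\alpha$. Enlarging the order in this way follows [1, Theorem 3.5]. Suppose that $\delta_{\boldsymbol\tau,\mathbf M}\le1/5$. Let $v\in\ker A$, and let $\Delta$ be an $(\mathbf s,\mathbf M)$-sparse support.

Split each $I_l\setminus\Delta$ into successive blocks of $\lceil t_l\rceil$ indices, in order of decreasing $|v_i|$. The last block may be shorter. Let $\Xi_i$ be the union over all levels of the $i$th blocks. The ordering gives $\|P_{\Xi_{i+1}}v\|_2\le R_\alpha(P_{\Xi_i}v)$.

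Put $v_0=P_{\Delta\cup\Xi_1}v$. Since $s_l\le t_l$, each set $\Delta\cup\Xi_1\cup\Xi_i$ is $(\boldsymbol\tau,\mathbf M)$-sparse. Using $Av=0$, we find

$$
\tfrac45\|v_0\|_2^2
\le\|Av_0\|_2^2
\le\sum_{i\ge2}|\langle Av_0,AP_{\Xi_i}v\rangle|
\le\tfrac15\|v_0\|_2\,R_\alpha(P_{\Delta^c}v).
$$

By the Cauchy–Schwarz inequality and (3.1), it follows that

$$
R_\alpha(P_\Delta v)\le\|P_\Delta v\|_2\le\tfrac14R_\alpha(P_{\Delta^c}v).
$$

In particular, $P_{\Delta^c}v\ne0$ whenever $v\ne0$. For such $v$ and any $x$ supported in $\Delta$,

$$
R_\alpha(x+v)\ge R_\alpha(x)+\tfrac34R_\alpha(P_{\Delta^c}v)>R_\alpha(x).
$$

Hence $R_\alpha$ recovers $\Sigma_{\mathbf s,\mathbf M}$. ∎

## 6. Open problems

Theorem 4.1 treats regularizers chosen before the columns are randomized, while Remark 4.5 shows that full knowledge of the measurement matrix removes the obstruction. Between these cases lies a general convex regularizer that knows the isometry but not the random rows. We do not know whether it can always match thresholding up to logarithmic factors.

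We have not optimized the assumption $n_k\ge C_0s^7$. Some lower bound on the sizes is needed, since $m_R(U)\le N$. It would be useful to determine the cost of convexity when some levels are small enough to be sampled fully, as happens at coarse wavelet scales.

Finally, our lower bounds concern constructed isometries. They show that the factor $r$ cannot be removed from guarantees that hold for all isometries with bounded $\nu(U)$. They do not show that it is needed for Fourier or Walsh sampling of wavelet coefficients. Characterizing the isometries for which convex decoding matches thresholding is a natural next step.
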